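# Pinning Down the Fit: Private Regression for Every Convex Loss and Every Dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time differentially private algorithm that fits a linear model under any nonnegative convex loss, on any dataset. Once its $k$ largest losses are set aside, the output's total loss is at most the nonprivate optimum, or a prescribed tolerance if that is larger. Here $k=(d/\varepsilon)\,n^{o(1)}$, up to factors polylogarithmic in $1/\delta$ and in the ratio of the loss range to the tolerance. Linear dependence on $d/\varepsilon$ is necessary. We assume nothing about leverage, residuals, smoothness or conditioning. Technically, we combine the data-shaped Gaussian noise of Brown et al. (2024) with a private procedure for nonsmooth optimization whose error is measured in an $\ell_1$ norm defined by the data.

## 1 Introduction

We study private regression without assumptions on the geometry of the data. Given covariates $x_1,\dots,x_n\in\mathbb R^d$ and convex losses $\ell_1,\dots,\ell_n$, which encode the responses, the task is to minimize
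$$\sum_{i=1}^n \ell_i(\langle x_i,\beta\rangle).$$
This covers least squares, quantile regression, Huber regression, logistic regression and support vector machines. Without privacy, all of them can be solved to high accuracy on any input, and the scale of the data enters only through a logarithm.

Brown et al. (2024) brought private *least squares* close to this standard. Their algorithm, ISSP, runs in polynomial time, uses a number of samples linear in $d$, and does not depend on the condition number. It is accurate when every observation has small leverage and a small residual, and its analysis uses the closed-form effect of deleting an observation. We ask whether linear dependence on $d$ survives with neither well-behaved data nor a closed form.

The standard approaches fall short in different ways. Perturbing sufficient statistics is specific to squared loss and costs about $d^{3/2}$ samples (Dwork et al., 2014; Wang, 2018). Private convex optimization handles general losses, but its error grows polynomially with the Lipschitz constant and the radius of the domain (Chaudhuri et al., 2011; Bassily et al., 2014). The exponential mechanism over a net has the right dependence on dimension and scale, but takes exponential time.

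The difficulty is already present when some $\beta$ has zero hinge loss, which is private linear programming. There, published efficient algorithms with logarithmic dependence on scale give up about $d^2/\varepsilon$ constraints (Ene et al., 2025, 2026), against a lower bound linear in $d$ (Kaplan et al., 2025).

We show that almost linear dependence on $d$ is achievable in polynomial time for all of these losses, whether or not any $\beta$ fits the data well.

### 1.1 Our Results

Two datasets are *adjacent* if they differ in one observation.

**Definition 1 (Dwork et al., 2006).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-*differentially private* if $\Pr[\mathcal A(f)\in Y]\le e^\varepsilon\Pr[\mathcal A(f')\in Y]+\delta$ for all adjacent datasets $f,f'$ and all events $Y$.

We identify an observation with its loss function.

**Definition 2 ($q$-piece loss).** A *$q$-piece loss* is a function
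$$f_i(\beta)=\max_{r\in E_i}\ \ell_r(\langle x_r,\beta\rangle),$$
where $E_i$ is a set of $q$ indices called *rows*, each $x_r$ is a unit vector, and each $\ell_r:\mathbb R\to[0,\infty)$ is convex and nondecreasing.

Every nonnegative convex function of $\langle x,\beta\rangle$ is a 2-piece loss. Indeed $\ell(a)=\max\{\inf_{v\ge a}\ell(v),\inf_{v\le a}\ell(v)\}$, and the length of $x$ can be absorbed into $\ell$. Larger $q$ covers every nonnegative piecewise-linear convex loss, such as the multiclass hinge.

A private algorithm cannot fit every observation when one loss may be enormous. We therefore measure accuracy by the *trimmed loss*
$$\operatorname{trim}_k(\beta)=\min_{|S|\le k}\ \sum_{i\notin S}f_i(\beta).$$

**Theorem 3 (Main Theorem).** *Fix $\varepsilon\in(0,1)$, $\delta\in(0,1/10]$, $R>0$, $B\ge2\gamma>0$ and $n\ge2$. Algorithm 1 takes $q$-piece losses $f_1,\dots,f_n$ on $\mathbb R^d$ and returns $\hat\beta\in\mathbb R^d$. For some*
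$$k\le\frac d\varepsilon\cdot 2^{O(\sqrt{\log n})}\cdot\log^{3/2}(B/\gamma)\,\log^2(1/\delta)\,\log^6(2q),$$
*the following hold.*

1. *The algorithm is $(\varepsilon,\delta)$-differentially private.*
2. *If every $f_i$ is at most $B$ on the ball of radius $R$, then with probability at least $1-\delta$,*
$$\operatorname{trim}_k(\hat\beta)\le\max\Big\{\gamma,\ \min_{\|\beta\|\le R}\sum_{i=1}^nf_i(\beta)\Big\}.$$
3. *The algorithm runs in time $\operatorname{poly}(n,d,q,\log(1/\delta))$, in the model of Section 6.*

The comparison with the optimum has no approximation factor. The output need not lie in the ball.

As a special case, consider constraints $\langle x_i,\beta\rangle>0$ with margin $\rho\le 1/2$. Take $f_i=(1-\langle x_i,\beta\rangle)_+$, $R=1/\rho$ and $\gamma=1/2$. Suppressing the dependence on $\delta$, the output violates at most $(d/\varepsilon)n^{o(1)}\log^{3/2}(1/\rho)$ constraints. The bound of Ene et al. (2025) is $\widetilde O\big((d^2/\varepsilon)\log^{1/2}(1/\rho)\big)$.

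The theorem also yields a distribution-free risk bound.

**Corollary 4.** *Draw $f,f_1,\dots,f_n$ independently from any distribution over $q$-piece losses that are at most $B\ge2$ on the ball of radius $R$. With $\gamma=1$,*
$$\mathbb E\min\{f(\hat\beta),1\}\le\inf_{\|\beta\|\le R}\mathbb Ef(\beta)+O\Big(\sqrt{\tfrac{d\log(nq)}n}\Big)+\frac{k+1}n+\delta .$$

*Proof.* By Theorem 3, the expectation of $\frac1n\sum_i\min\{f_i(\hat\beta),1\}$ is at most $\inf_{\|\beta\|\le R}\mathbb Ef(\beta)+(k+1)/n+\delta$. For fixed $v$, the pattern $(\mathbf 1\{f_i(\beta)>v\})_i$ is determined by the membership of $\beta$ in $nq$ halfspaces, so it takes at most $(nq+1)^d$ values. Symmetrization and Massart's lemma bound the expected uniform deviation of these indicators by $O(\sqrt{d\log(nq)/n})$. Integrate over $v\in[0,1]$. ∎

For absolute or squared loss with responses in $[0,1]$, the left side bounds the risk of the fitted predictor clipped to $[0,1]$. Excess risk $\alpha\ge2\delta$ thus needs $(d/\alpha^2+d/(\alpha\varepsilon))^{1+o(1)}$ samples, up to polylogarithmic factors.

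**The algorithm.** Let $C$ be a large absolute constant, and set
$$m=\lceil3\sqrt{\log_2n}\rceil+12,\quad G=2^m,\quad J=\lceil\log_2nq\rceil+1,\quad T=\lceil\log_{4/3}(n^2B/\gamma)\rceil,\quad N=JT,$$
$$\eta=n^{-2},\quad\chi=\frac1{320J^2},\quad\Lambda=\Big\lceil C\ln\frac{nq}\delta\Big\rceil,\quad h=\frac{\varepsilon\chi}{CG^{11}\Lambda^2\sqrt N},$$
$$k_0=\lceil512d/h\rceil,\qquad k_1=600Nk_0,\qquad k=3k_1 .$$
This $k$ obeys the bound in Theorem 3. If $k\ge n$, the algorithm returns $0$ and there is nothing to prove. We assume $k<n$ throughout.

The algorithm adds $d$ *public rows*, whose vectors are the standard basis. Every row has a weight $p_r\ge0$, a scale $s_r>0$ and a target $t_r$. There is also a loss level $\tau>0$. For private rows, define the *clipped losses* and a threshold:
$$\bar\ell_r(a)=\min_v\Big\{\frac{\ell_r(v)}\tau+\frac{4|a-v|}{s_r}\Big\},\qquad\bar f_i(\beta)=\max_{r\in E_i}\bar\ell_r(\langle x_r,\beta\rangle),\qquad y_r=\sup\{a:\ell_r(a)\le\tau/2\}.$$
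A row is *steep* if $y_r$ is finite and $\ell_r(y_r-5Js_r)\le\tau/4$. Given a set $U$ of steep rows and a number $w$, put $W_i=w|U\cap E_i|$ and
$$\Phi(\beta)=\underbrace{\sum_{i\text{ active}}(1-W_i)\bar f_i(\beta)}_{L(\beta)}+w\sum_{r\in U}\Big(\frac14+\frac{\langle x_r,\beta\rangle-y_r}{40Js_r}\Big)_++\chi\underbrace{\sum_rp_r\frac{|\langle x_r,\beta\rangle-t_r|}{s_r}}_{D(\beta)}.\tag{1}$$

> **Algorithm 1.**
>
> Give public rows weight $1/h$ and private rows weight $0$. Set all scales to $R$ and all targets to $0$. Set $\tau=nB$, the *center* $\beta_0=0$, and the *anchor* $\bar\beta=0$. Every observation starts active, with charge $0$.
>
> Repeat the following *phase* $T$ times.
>
> 1. Copy $(p',t')\gets(p,t)$. Let $U$ be the set of steep rows of active observations.
> 2. For $j=1,\dots,J$, with $w=2^{j-1}k_0/(nq)$:
>    - **(a)** Add $W_i$ to the charge of each $i$. Deactivate observations with charge above $1/2$. Remove all rows of inactive observations from $U$.
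>    - **(b)** Let $\tilde\beta_j\gets\mathtt{Pin}(\Phi,\bar\beta)$, using Algorithm 2 with weights $p$ and scales $s$.
>    - **(c)** Let $Q=\{r\in U:\langle x_r,\tilde\beta_j\rangle>y_r-5Js_r\}$. For $r\in Q$, set $t_r'\gets(p'_rt'_r+wy_r)/(p'_r+w)$ and then $p'_r\gets p'_r+w$.
>    - **(d)** Let $H^+=\sum_rp'_rx_rx_r^\top/s_r^2$. Release $\Lambda$ independent draws $g\sim\mathcal N(0,(H^+)^{-1})$. *Certify* $r\in Q$ if the average of $\langle x_r,g\rangle^2$ is at most $hs_r^2/128$. Replace $U$ by the uncertified rows of $Q$.
>    - **(e)** Deactivate every $i$ with $\bar f_i(\tilde\beta_j)>1/4$.
> 3. For rows certified in this phase, set $(p_r,s_r)\gets(p'_r/64,\,s_r/4)$. For all other rows, set $(p_r,s_r)\gets(p'_r,\,2s_r)$.
> 4. Set $t\gets t'$, $\ \beta_0\gets\frac12\beta_0+\frac1{2J}\sum_j\tilde\beta_j$, $\ \bar\beta\gets\tilde\beta_J$ and $\tau\gets\frac34\tau$.
>
> The *candidates* are all the centers, together with the points $\beta_0+2^{-a}(\tilde\beta_j-\beta_0)$ from every iteration, for integers $1\le a\le\log_2(128n)$. Return the candidate selected by Claim 12.

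Section 2 analyzes $\mathtt{Pin}$, and Section 3 analyzes the updates to weights and scales. The three parts of Theorem 3 follow from Lemmas 13, 18 and 19, in Sections 4, 5 and 6. The appendices contain related work, standard facts and the lower bound.

### 1.2 Optimality

Any private algorithm with the guarantee of Theorem 3 needs $k=\Omega(d/\varepsilon)$, whatever its running time (Appendix C). Some dependence on $B/\gamma$ is needed even for $d=1$, because the problem includes properly learning thresholds (Bun et al., 2015).

We do not remove the factor $2^{O(\sqrt{\log n})}$, and the constants are too large for practice. The result does not cover arbitrary convex functions of $\beta$, which may need exponentially many pieces. For least squares on well-specified subgaussian data, ISSP is faster and has no dependence on the range. The question of Brown et al. (2024) about constant-factor optimality in that setting is not addressed here.

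### 1.3 Techniques

**A hidden geometry.** As in ISSP, our noise is shaped by a matrix $H=\sum_rp_rx_rx_r^\top/s_r^2$ that is never published. We release only a small number of noisy vectors. The state of an observation is a function of those vectors and its own data. Given the transcript, changing one observation therefore changes only its own rows.

**Optimization with an $\ell_1$ error.** The subroutine $\mathtt{Pin}$ releases, to very high precision, a point $\beta$ satisfying
$$\Phi(u)\ge\Phi(\beta)-\frac\chi2\sum_rp_r\frac{|\langle x_r,u-\beta\rangle|}{s_r}\qquad\text{for all }u.$$
This is a private form of Ekeland's (1974) variational principle. The $\ell_1$ norm matters because convex duality bounds the distance to the optimum in exactly this norm. Converting that bound to $\ell_2$ would lose a factor $\sqrt d$.

To find the point, we attach to each row a regularizer, called a pin, that is sharply curved near one location and has small slope everywhere. The minimizer is stable when almost all rows are near their pins. A noisy release shows which rows are far, and those rows move their pins while keeping their force nearly unchanged. The move may displace other rows, but by a much smaller total amount. A recursive schedule of $2^{O(\sqrt{\log n})}$ releases removes the displacement.

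**Shrinking the geometry.** Clipping bounds an observation's influence. It is harmless if each of its rows lies a distance $s_r$ from the region of large loss. In each phase, the middle term of (1) pushes steep rows away from that region. A row that moves gains room. If a row cannot move, duality shows that the optimum is also near its threshold, on average over such rows. We add those rows to $H$, which reduces the noise in their directions. In either case there is enough room to lower $\tau$. The argument can stop only if some candidate already has trimmed loss at most the optimum.

### 1.4 Notation

We write $\|u\|_H^2=u^\top Hu$, $a_+=\max\{a,0\}$ and $p(S)=\sum_{r\in S}p_r$. A *frame* is a choice of weights and scales. It defines $H$ as above, along with
$$z_r(u)=\langle x_r,u\rangle/s_r,\qquad\|u\|_{(1)}=\sum_rp_r|z_r(u)|,\qquad\|u\|_{(\infty)}=\max_r|z_r(u)|.$$

## 2 Analysis of $\mathtt{Pin}$

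### 2.1 Good Frames

**Definition 5.** A frame is *good* if:

1. $H\succ0$ and $x_r^\top H^{-1}x_r\le hs_r^2$ for every row, including rows of weight zero;
2. $p(E_i)\le1$ for every observation $i$, and the total weight is at most $2n$.

In a good frame, every $u$ satisfies
$$\|u\|_{(\infty)}\le\sqrt h\,\|u\|_H\qquad\text{and}\qquad\|u\|_{(\infty)}\le h\,\|u\|_{(1)}.\tag2$$
The first inequality is Cauchy–Schwarz. The second follows from it and $\|u\|_H^2\le\|u\|_{(1)}\|u\|_{(\infty)}$.

In this section, fix a good frame, an anchor $\bar\beta$, and an objective $\Phi=\Phi_0+\sum_{i=1}^n\Phi_i$ with nonnegative convex terms. We call $\Phi$ *admissible* if
$$|\Phi_i(u)-\Phi_i(u')|\le5\max_{r\in E_i}|z_r(u-u')|\qquad\text{for all }i\ge1.$$
For (1), $\Phi_i$ collects the terms of observation $i$, and $\Phi_0$ those of the public rows. We assume admissibility for the rest of the section.

Let $\psi(a)=(1+|a|)\ln(1+|a|)-|a|$. Then
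$$\psi'(a)=\operatorname{sgn}(a)\ln(1+|a|),\qquad\psi''(a)=\frac1{1+|a|},\qquad\psi(a)\ge|a|-1.$$
Each row stores a pin $\pi_r$ and an offset $c_r$. With $\kappa=\chi/(2G^2)$, define
$$a_r(u)=\frac{\langle x_r,u\rangle-\pi_r}{\eta s_r},\qquad F(u)=\Phi(u)+\kappa\eta\sum_rp_r\big(\psi(a_r(u))+c_ra_r(u)\big).$$
The function $F$ is strictly convex and coercive. Call its minimizer $\beta$ the *secret solution*. Write $a_r=a_r(\beta)$, and call $\phi_r=\psi'(a_r)+c_r$ the *force* of row $r$. Optimality says
$$-\kappa\sum_rp_r\phi_r\,x_r/s_r\in\partial\Phi(\beta).\tag3$$

> **Algorithm 2: $\mathtt{Pin}(\Phi,\bar\beta)$.**
>
> Replace by zero any term $\Phi_i$, $i\ge0$, with $\Phi_i(\bar\beta)>2n^2$. Set $\pi_r=\langle x_r,\bar\beta\rangle$ and $c_r=0$. Run $\mathtt{Clear}(G^3,m)$. Return the vector released by one further $\mathtt{Round}(G^3)$.
>
> $\mathtt{Clear}(Z,j)$: if $j\ge1$, run $\mathtt{Clear}(GZ,j-1)$, then $\mathtt{Round}(Z)$, then $\mathtt{Clear}(10Z,j-1)$.
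>
> $\mathtt{Round}(Z)$: let $\nu=Z/G^3$ and $\sigma=\eta\nu/\sqrt{h\Lambda}$. Release $\tilde\beta\sim\mathcal N(\beta,\sigma^2H^{-1})$. For each row with $|a_r(\tilde\beta)|>8Z$, add $\psi'(a_r(\tilde\beta))$ to $c_r$ and then set $\pi_r\gets\langle x_r,\tilde\beta\rangle$.

From here on in this section, $\Phi$ denotes the objective after the replacements. There are $G$ rounds, each with $1\le\nu\le G^m$. A round is *typical* if $|a_r(\tilde\beta)-a_r|\le\nu$ for all $r$. Since $m\ge12$,
$$1+\ln(1+8G^{m+1})\le G/27.\tag4$$

### 2.2 Guarantees for One Round

After $t<G$ rounds, define the discounted displacement of a row and the *mass above level $Y$*:
$$b_r=(1+|a_r|)(1+1/G)^{-t},\qquad\mu(Y)=\sum_rp_r(b_r-Y)_+.$$
Note that $b_r\le1+|a_r|\le3b_r$.

**Claim 6.** *Let $\mu$ and $\mu'$ be the masses before and after a typical $\mathtt{Round}(Z)$ inside $\mathtt{Clear}$. Then $\mu'(10Z)\le\mu(Z)/G$, and $\mu'(Y)\le\mu(Y)$ for all $0\le Y\le Z$.*

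*Proof.* Primes on state variables denote values after the round. Let $S$ be the set of rows whose pins move. Typicality gives $|a_r|>7Z$, and hence $b_r\ge2Z$, for $r\in S$. It gives $b_r\le10Z$ for $r\notin S$.

Put $M_r=(\phi'_r-\phi_r)\,z_r(\beta'-\beta)/\eta$. By (3) and the monotonicity of $\partial\Phi$,
$$\sum_rp_rM_r\le0.\tag5$$

First let $r\notin S$. Then $M_r=(\psi'(a'_r)-\psi'(a_r))(a'_r-a_r)\ge0$. If $1+|a_r'|>(1+1/G)(1+|a_r|)$, the first factor has magnitude at least $\ln(1+1/G)\ge1/(2G)$. So in every case
$$1+|a'_r|\le(1+1/G)(1+|a_r|)+2GM_r.$$
Thus $b'_r\le b_r+\Delta_r$, where $\Delta_r=2GM_r$.

Now let $r\in S$, and let $\tilde a_r$ be the value of $a_r(\tilde\beta)$ before the pin moves. Then
$$M_r=(\psi'(a'_r)+\zeta)(a'_r-\xi),\qquad\xi=a_r-\tilde a_r,\quad\zeta=\psi'(\tilde a_r)-\psi'(a_r).$$
Here $|\xi|\le\nu$ and $|\zeta|\le\nu/(7Z)\le1$. There are two cases.

- If $|a'_r|\ge8\nu$, then $|\psi'(a'_r)|>2$. Hence $M_r\ge\frac78|a'_r|$ and $1+|a'_r|\le2M_r$.
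- Otherwise $1+|a'_r|\le9\nu$, and (4) gives $M_r\ge-G\nu/3$.

In both cases $M_r+G\nu/3\ge0$ and $b'_r\le\Delta_r$, where $\Delta_r=9\nu+2(M_r+G\nu/3)$.

Summing and applying (5),
$$\sum_rp_r\Delta_r\le9\nu\,p(S)+2G\cdot\frac{G\nu}3\,p(S)\le G^2\nu\,p(S)=\frac{Z\,p(S)}G.$$
For $Y\le Z$, the rows of $S$ contributed at least $Zp(S)$ to $\mu(Y)$. Therefore $\mu'(Y)\le\mu(Y)-Zp(S)+Zp(S)/G\le\mu(Y)$. Also $\mu'(10Z)\le\sum_rp_r\Delta_r\le\mu(Z)/G$. ∎

### 2.3 Properties of $\mathtt{Pin}$

**Claim 7.** *Suppose $\mathtt{Clear}(Z,j)$ starts with $\mu(Z)\le G^jZ/(8h)$. As long as its rounds are typical:*

1. *$\mu(Y)$ never increases, for any $0\le Y\le Z$;*
2. *each $\mathtt{Round}(Y)$ starts with $\mu(Y')\le Y'/(8h)$ for some $Y'\le10^jGY$;*
3. *the call ends with $\mu(10^jZ)\le10^jZ/(8h)$.*

*Proof.* Item 1 follows from Claim 6, since all rounds in the call have level at least $Z$. We prove the others by induction on $j$. The case $j=0$ is immediate.

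For $j\ge1$, we have $\mu(GZ)\le\mu(Z)\le G^{j-1}(GZ)/(8h)$, so the hypothesis holds for the first recursive call. Item 3 for that call gives item 2 for the middle round. By item 1 and Claim 6, that round ends with $\mu(10Z)\le G^{j-1}Z/(8h)$. The hypothesis therefore holds for the second recursive call, which yields item 3. ∎

**Claim 8 (Guarantees for $\mathtt{Pin}$).** *Consider any $\mathtt{Round}(Z)$ of $\mathtt{Pin}$, and suppose all earlier rounds were typical. At its start:*

1. *the rows with $1+|a_r|>G^5Z$ have total weight at most $1/(8h)$;*
2. *$|a_r|\le G^{m+1}$ and $|\phi_r|\le G^2$ for every row.*

*If all rounds are typical, the output $\tilde\beta$ and the secret solution $\beta$ used in the last round satisfy*
$$\|\tilde\beta-\beta\|_{(\infty)}\le\eta,\qquad\Phi(u)\ge\Phi(\beta)-\tfrac\chi2\|u-\beta\|_{(1)}\quad\text{for all }u.\tag6$$

*Proof.* Initially $\kappa\eta\sum_rp_r\psi(a_r)\le F(\beta)\le\Phi(\bar\beta)\le n^4$. Let $\mu_0$ be the initial value of $\mu(0)$. Since $1+|a|\le\psi(a)+2$ and $h\le\chi$,
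$$h\mu_0\le2n^6G^2+4n\le G^m/8,$$
where the last step uses the choice of $m$. So Claim 7 applies to $\mathtt{Clear}(G^3,m)$.

Every round, including the last, thus starts with $\mu(Y')\le Y'/(8h)$ for some $Y'\le10^mGZ$. The rows with $b_r>2Y'$ have weight at most $1/(8h)$. The rest have $1+|a_r|\le6Y'\le G^5Z$. This proves item 1.

By Claim 7, $\sum_rp_r|a_r|\le3\mu_0$ at the start of each round. Moving a pin does not increase $|a_r(\beta)|$ at the old solution $\beta$. Consecutive secret solutions therefore differ by at most $6\eta\mu_0$ in $\|\cdot\|_{(1)}$, and by at most $6\eta h\mu_0$ in $\|\cdot\|_{(\infty)}$, by (2). Initially $|a_r|\le h\mu_0$, again by (2). Hence $|a_r|\le6Gh\mu_0\le G^{m+1}$ throughout.

Each force is a sum of at most $G$ values of $\psi'$ at arguments of magnitude at most $2G^{m+1}$. By (4), $|\phi_r|\le G^2$. Finally, (6) follows from (3), because $\kappa G^2=\chi/2$ and the last round has $\nu=1$. ∎

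**Claim 9 (Secret solutions are stable).** *Consider two runs of $\mathtt{Pin}$ with good frames and admissible objectives, at the start of the same $\mathtt{Round}(Z)$. Suppose both have been typical so far, and their terms and row states agree except for those of observation $i$. Then*
$$d_{\rm PD}(H,H')\le3h\qquad\text{and}\qquad\|\beta-\beta'\|_H\le\sigma\cdot60\,G^{10}h\sqrt\Lambda/\chi ,$$
*where $d_{\rm PD}$ is defined in Appendix B. The first bound holds for any two good frames that agree outside $E_i$.*

*Proof.* Write $H=H_0+A$ and $H'=H_0+A'$, where $A$ and $A'$ come from observation $i$. Goodness gives $\operatorname{tr}(H^{-1}A)\le h$ and $\operatorname{tr}(H'^{-1}A')\le h$. Thus $(1-h)H\preceq H'$ and $(1-h)H'\preceq H$. It follows that $d_{\rm PD}(H,H')\le h+h/(1-h)\le3h$.

Let $u=\beta-\beta'$. Let $S$ contain the rows outside $E_i$ for which $1+|a_r|$ and $1+|a'_r|$ are both at most $G^5Z$. By Claim 8, the other rows have weight at most $1+1/(4h)\le1/(2h)$. So (2) gives
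$$\sum_{r\in S}p_rz_r(u)^2\ge\tfrac12\|u\|_H^2.$$

Subtract the two optimality conditions and take the inner product with $u$. Every term common to both runs contributes a nonnegative amount. Since $\psi''\ge1/(G^5Z)$ between $a_r$ and $a'_r$ for $r\in S$, the pins of $S$ contribute at least $\kappa\|u\|_H^2/(2\eta G^5Z)$.

In the first run, observation $i$ contributes at most $(5+\kappa G^2)\|u\|_{(\infty)}\le6\sqrt h\|u\|_H$ in absolute value. In the second it contributes at most $6\sqrt h\|u\|_{H'}\le9\sqrt h\|u\|_H$. Therefore $\|u\|_H\le30\eta G^5Z\sqrt h/\kappa$. Substitute the values of $\kappa$ and $\sigma$. ∎

## 3 Analysis of the Frame Updates

The *transcript* is the sequence of vectors released in $\mathtt{Round}$ and in step 2(d). It has fixed length $M=N(G+\Lambda)$. A dataset and a prefix of the transcript determine the algorithm's state.

Call a prefix *typical for a dataset* if all its rounds are typical and, in each completed step 2(d), the average of $\langle x_r,g\rangle^2$ is within a factor $2$ of $x_r^\top(H^+)^{-1}x_r$ for every row. The following claims hold for every dataset, without the bound $B$.

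**Claim 10 (Frames are good).** *Along a typical prefix, the frames $(p,s)$ and $(p',s)$ are good whenever they are used, and every objective (1) is admissible. Each iteration starts with $w|U|\le k_0$. Step 2(a) deactivates at most $2Nk_0$ observations in total.*

*Proof.* An observation's total weight is at most its charge at the last time it gained weight, which is at most $1/2$. Public rows have total weight $d/h\le n$. This gives the second goodness condition. The Lipschitz constant of $\Phi_i$ is at most $4+1/(80J)+\chi\le5$, so $\Phi$ is admissible.

Initially $H=I/(hR^2)$, so the first goodness condition holds. Within a phase, $H^+\succeq H$ only increases. A certified row has $x_r^\top(H^+)^{-1}x_r\le hs_r^2/64$. Step 3 replaces $H$ by $H^+/4$. The quadratic form of a certified row becomes at most $h(s_r/4)^2$, and that of any other row at most $h(2s_r)^2$. Goodness is preserved.

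For $j=1$, we have $w|U|\le k_0$ because $|U|\le nq$. Each uncertified row of $Q$ has $p'_r\ge w$ and $x_r^\top(H^+)^{-1}x_r\ge hs_r^2/256$. Since
$$\sum_rp'_r\,x_r^\top(H^+)^{-1}x_r/s_r^2=d,$$
there are at most $256d/(hw)\le k_0/(2w)$ such rows. The bound thus survives the doubling of $w$.

The total charge is therefore at most $Nk_0$. Every observation deactivated in step 2(a) has charge above $1/2$. ∎

Put $\delta_0=4nq\,e^{-\Lambda/16}$. Since $N\le n$, taking $C$ large ensures $M\delta_0\le\delta/40$.

**Claim 11.** *The transcript is typical with probability at least $1-M\delta_0$.*

*Proof.* Condition on a typical prefix. In the next round, $a_r(\tilde\beta)-a_r$ is a centered Gaussian of variance at most $\nu^2/\Lambda$. Its magnitude exceeds $\nu$ with probability at most $2e^{-\Lambda/2}$. In step 2(d), a $\chi^2_\Lambda$ variable leaves $[\Lambda/2,2\Lambda]$ with probability at most $2e^{-\Lambda/16}$. Take a union bound over the at most $2nq$ rows and over all steps. ∎

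## 4 Privacy Analysis of Algorithm 1

The final selection is a variant of the shifted inverse mechanism of Fang et al. (2022).

**Claim 12 (Selection).** *Given a public list of at most $n^3$ candidates, an $(\varepsilon/2,0)$-private algorithm returns $\hat\beta$ such that, with probability at least $1-\delta/4$,*
$$\operatorname{trim}_{3k_1}(\hat\beta)\le\min_c\operatorname{trim}_{k_1}(c).$$

*Proof.* Set $\operatorname{trim}_j=\infty$ for $j<0$. Let $\operatorname{score}(c)$ be the least integer $j\ge0$ with
$$\operatorname{trim}_{2k_1+j}(c)\le\min_{c'}\operatorname{trim}_{2k_1-j}(c').$$
Adjacent datasets satisfy $\operatorname{trim}'_{j+1}\le\operatorname{trim}_j$ and vice versa, so the score has sensitivity $1$. Some candidate has score $0$.

Sample $c$ with probability proportional to $\exp(-\varepsilon\operatorname{score}(c)/4)$. This is $(\varepsilon/2,0)$-private (McSherry and Talwar, 2007). With probability $1-\delta/4$, the selected score is at most $(4/\varepsilon)\ln(4n^3/\delta)\le k_1$, which implies the claim. ∎

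**Lemma 13 (Main privacy guarantee).** *Algorithm 1 is $(\varepsilon,\delta/2)$-differentially private.*

*Proof.* Fix datasets $f,f'$ that differ in observation $i$, and a prefix that is typical for both. The center, anchor and loss level are functions of the prefix. Each observation's charge, activity and row states are functions of the prefix and that observation. So the two runs agree outside observation $i$.

By Claims 9 and 10 and Fact 20, the two distributions of the next release are $(\varepsilon_0,\delta_0)$-indistinguishable, where
$$\varepsilon_0=O(G^{10}\Lambda h/\chi)=O\big(\varepsilon/(CG\Lambda\sqrt N)\big).$$
This covers step 2(d) too, where both means are zero.

For the analysis, halt both runs as soon as the prefix becomes atypical for either dataset. By Fact 21, for large $C$ the halted transcripts are $(\varepsilon/2,\delta_1)$-indistinguishable, with $\delta_1=M\delta_0+\delta/8$.

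Under $f$, the halted transcript is atypical for $f$ with probability at most $M\delta_0$. It is atypical for $f'$ with probability at most $e^{\varepsilon/2}M\delta_0+\delta_1$, by indistinguishability and Claim 11 for $f'$. The same holds with the datasets exchanged. The full transcripts are therefore $(\varepsilon/2,\,2\delta_1+3M\delta_0)$-indistinguishable, and $2\delta_1+3M\delta_0\le\delta/2$.

The candidates are functions of the transcript. Composing with Claim 12 completes the proof. ∎

## 5 Utility Analysis of Algorithm 1

Assume the hypothesis of Theorem 3(2), and fix a typical transcript. Let $\beta^*$ minimize the total loss over the ball, with value $V$. Until Lemma 18, we assume that no candidate matches the optimum:
$$\operatorname{trim}_{k_1}(c)>V\qquad\text{for every candidate }c.\tag7$$

Put $K=6k_0$. We show by induction that each phase starts with the following properties.

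- **(I1)** Every row of an active observation has $\ell_r(\langle x_r,\beta_0\rangle+s_r)\le\tau$.
- **(I2)** $\sum_{i\text{ active}}f_i(\beta_0)\le V+K\tau$.
- **(I3)** $\chi D(\beta^*)\le k_0$.
- **(I4)** $\|\bar\beta-\beta^*\|_{(\infty)}\le n$.

Within the same induction, we show that each execution of step 2(e) deactivates fewer than $32K$ observations. With Claim 10, at most $194Nk_0$ observations are then ever inactive.

Initially, (I1) holds because $\ell_r(R)\le f_i(Rx_r)\le B$. Property (I2) holds because $\tau=nB$. Also $D(\beta^*)\le\sqrt d/h\le k_0$ and $\|\beta^*\|_{(\infty)}\le1$.

Now fix a phase in which (I1)–(I4) hold, and write $v=V/\tau$. By (I1), $\operatorname{trim}_{k_1}(\beta_0)\le n\tau$, so (7) gives $v<n$.

**Claim 14 (Midpoints are not clipped).** *Let $i$ be active and suppose $\bar f_i(u)\le1/4$. For each $r\in E_i$ there is a number $v_r$ with $\ell_r(v_r)\le\tau/4$ and $\langle x_r,u\rangle\le v_r+s_r/16$. Moreover, $\bar f_i=f_i/\tau$ at $(\beta_0+u)/2$.*

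*Proof.* Take $v_r$ to be a minimizer in the definition of $\bar\ell_r(\langle x_r,u\rangle)$. Let $a=\langle x_r,\beta_0+u\rangle/2$. Then
$$a+s_r/4\le\tfrac12(\langle x_r,\beta_0\rangle+s_r)+\tfrac12v_r.$$
By (I1), monotonicity and convexity, $\ell_r(a+s_r/4)\le\tau$. Since $\ell_r\ge0$, the subgradients of $\ell_r/\tau$ at $a$ lie in $[0,4/s_r]$. Hence $\bar\ell_r(a)=\ell_r(a)/\tau$. ∎

Fix an iteration. Let $\tilde\beta=\tilde\beta_j$, let $\beta$ be the secret solution in (6), and put
$$P=w\sum_{r\in Q}|\langle x_r,\beta^*\rangle-y_r|/s_r .$$
In the next two claims, "active" refers to the time of step 2(b).

**Claim 15 (Duality).** $\ L(\tilde\beta)+\frac\chi2D(\beta)+\frac P{40J}\le v+2k_0$.

*Proof.* For $r\in U$, write $\theta_r=(\langle x_r,\beta^*\rangle-y_r)/(40Js_r)$. Since $r$ is steep and $\ell_r(y_r)=\tau/2$, the slope of $\ell_r/\tau$ beyond $y_r$ is at least $1/(20Js_r)$. So if $r\in E_i$, then $2(\theta_r)_+\le f_i(\beta^*)/\tau$. Consequently
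$$\big(\tfrac14+\theta_r\big)_+\le\tfrac14+\frac{f_i(\beta^*)}\tau,\qquad\tfrac14+\theta_r\le\tfrac14+\frac{f_i(\beta^*)}\tau-|\theta_r|.\tag8$$

Use the first inequality, $\bar f_i\le f_i/\tau$ and (I3). The coefficients $1-W_i$ and $W_i$ of $f_i(\beta^*)/\tau$ sum to one, giving
$$\Phi(\beta^*)\le v+k_0/4+k_0\le2n.$$
Each of $\Phi_0,\dots,\Phi_n$ is $n$-Lipschitz in $\|\cdot\|_{(\infty)}$. By (I4), each is at most $2n^2$ at the anchor. So $\mathtt{Pin}$ replaces no term, and (6) holds for the objective (1).

Let $\Phi^{\rm lin}$ be (1) with the positive part dropped for rows of $Q$. For those rows, the definition of $Q$ and $\|\tilde\beta-\beta\|_{(\infty)}\le\eta$ show that the expression in parentheses is positive at $\beta$. Thus $\Phi^{\rm lin}=\Phi$ near $\beta$.

By (6), $\beta$ is a local, and hence global, minimizer of the convex function $\Phi^{\rm lin}+\frac\chi2\|\cdot-\beta\|_{(1)}$. Since $\|\beta^*-\beta\|_{(1)}\le D(\beta^*)+D(\beta)$,
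$$L(\beta)+\chi D(\beta)\le\Phi(\beta)\le\Phi^{\rm lin}(\beta^*)+\tfrac\chi2D(\beta^*)+\tfrac\chi2D(\beta).$$
By (8), $\Phi^{\rm lin}(\beta^*)\le v+\frac54k_0-P/(40J)$. Finally, $L(\tilde\beta)\le L(\beta)+4n\eta\le L(\beta)+k_0/4$. Combine these bounds with (I3). ∎

**Claim 16 (Few large losses).** *Fewer than $32K$ active observations have $\bar f_i(\tilde\beta)>1/4$. Moreover, $L(\tilde\beta)>v-K$.*

*Proof.* For $\lambda\in[0,1]$, put $\beta_\lambda=\beta_0+\lambda(\tilde\beta-\beta_0)$, and let $A_\lambda$ be the set of active $i$ with $\bar f_i(\beta_\lambda)>1/4$. By (I2), Claim 15 and convexity, $L(\beta_\lambda)\le v+K$.

Suppose a set $S$ of active observations avoids $A_\lambda$ and omits at most $64K$ active observations. Then
$$\operatorname{trim}_{k_1}(\beta_{\lambda/2})\le\tau\sum_{i\in S}(1-W_i)\bar f_i(\beta_{\lambda/2}).\tag9$$
Indeed, Claim 14 shows that no loss in this sum is clipped. Since $\sum_iW_i\le k_0$, deleting the $k_0$ largest losses saves at least as much as the factors $1-W_i$ do. The total number of deletions is at most $194Nk_0+64K+k_0\le k_1$.

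Fewer than $8K$ active observations have $f_i(\beta_0)>\tau/8$. Otherwise, deleting $8K$ of them and using (I2) would contradict (7). Also $\bar f_i(\tilde\beta)\le2L(\tilde\beta)\le4n$ for active $i$. By convexity, $|A_\lambda|<8K$ whenever $\lambda\le1/(32n)$.

Suppose that $|A_1|\ge32K$. Let $\lambda\le1$ be the largest power of two with $|A_\lambda|<32K$. Then $1/(64n)<\lambda\le1/2$, so $\beta_{\lambda/2}$ is a candidate. Choose $A'\subseteq A_{2\lambda}$ of size $32K$, and let $S$ be the active observations outside $A_\lambda\cup A'$.

The members of $A'$ contribute at least $4K$ to $L(\beta_{2\lambda})$. Since $\beta_{\lambda/2}=\frac34\beta_0+\frac14\beta_{2\lambda}$, the sum in (9) is at most
$$\tfrac34(v+K)+\tfrac14(v+K-4K)=v.$$
This contradicts (7), so $|A_1|<32K$.

Now apply (9) with $\lambda=1$, taking $S$ to be the active observations outside $A_1$. Together with (7), it gives $v<\frac12(v+K)+\frac12L(\tilde\beta)$. ∎

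Claims 15 and 16 together give
$$\chi D(\beta)\le16k_0\qquad\text{and}\qquad P\le320Jk_0.\tag{10}$$

**Claim 17.** *Properties (I1)–(I4) hold after the phase.*

*Proof.* All scales and clipped losses below are those of the phase just completed. Let $u=\frac1J\sum_j\tilde\beta_j$, so the new center is $\beta_0^{\rm new}=(\beta_0+u)/2$. Call an observation a *survivor* if it is still active. A survivor has $\bar f_i(\tilde\beta_j)\le1/4$ for every $j$, and hence $\bar f_i(u)\le1/4$.

*(I1).* Let $r$ be a row of a survivor, with new scale $s_r^{\rm new}$. If $y_r=\infty$, there is nothing to prove. Otherwise it suffices to show
$$\langle x_r,\beta_0^{\rm new}\rangle+s_r^{\rm new}\le\tfrac12(\langle x_r,\beta_0\rangle+s_r)+\tfrac12y_r,\tag{11}$$
because $\ell_r$ is at most $\frac34\tau$ at the point on the right.

Claim 14 gives $\langle x_r,\tilde\beta_j\rangle\le y_r+s_r/16$ for all $j$. This proves (11) when $r$ was certified, since then $s_r^{\rm new}=s_r/4$.

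If $r$ was not certified, then $\langle x_r,\tilde\beta_j\rangle\le y_r-4Js_r$ for some $j$:

- If $r$ is not steep, this holds for every $j$, because $v_r<y_r-5Js_r$ in Claim 14.
- If $r$ is steep, it began in $U$. It left before iteration $J$, since there $w\ge1$ and its owner would be deactivated. An uncertified row of a survivor leaves $U$ only by being excluded from $Q$.

Hence $\langle x_r,u\rangle\le y_r-3s_r$, which proves (11) with $s_r^{\rm new}=2s_r$.

*(I2).* By Claim 15, the sum of $\bar f_i(\tilde\beta_j)$ over survivors is at most $L(\tilde\beta_j)+\frac14\sum_iW_i\le v+3k_0$. By Claim 14 and convexity, their total true loss at $\beta_0^{\rm new}$ is at most
$$\tau\big(\tfrac12(v+K)+\tfrac12(v+3k_0)\big)=V+K\cdot\tfrac34\tau.$$

*(I3).* Step 2(c) increases $\sum_rp'_r|\langle x_r,\beta^*\rangle-t'_r|/s_r$ by at most $P$, by the triangle inequality. Step 3 multiplies each summand by at most $1/2$. By (10), the new value of $\chi D(\beta^*)$ is at most $\frac12(k_0+320J^2\chi k_0)=k_0$.

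*(I4).* In iteration $J$, (2), (6), (10) and (I3) give
$$\|\tilde\beta_J-\beta^*\|_{(\infty)}\le\eta+h\big(D(\beta)+D(\beta^*)\big)\le\eta+17k_0h/\chi\le18k_0.$$
Scales shrink by at most a factor $4$, and $72k_0\le n$. ∎

**Lemma 18 (Main accuracy guarantee).** *Under the hypothesis of Theorem 3(2), Algorithm 1 returns $\hat\beta$ with $\operatorname{trim}_k(\hat\beta)\le\max\{V,\gamma\}$, with probability at least $1-\delta/2$.*

*Proof.* Fix a typical transcript. If (7) fails, some candidate has $\operatorname{trim}_{k_1}\le V$. If (7) holds, Claim 17 shows that (I1) holds after all $T$ phases. At that point $\tau\le\gamma/n$ and at most $k_1$ observations are inactive, so the last center has $\operatorname{trim}_{k_1}\le\gamma$. Claims 11 and 12 finish the proof. ∎

## 6 Running-Time Analysis of Algorithm 1

We count real arithmetic operations and draws from standard Gaussian and uniform distributions. We also assume unit-cost access to the one-dimensional operations in Section 1.1: evaluating $\ell_r$, finding $y_r$, and evaluating $\bar\ell_r$ with a subgradient. These have closed forms for the losses named in the introduction.

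**Lemma 19 (Running time).** *Algorithm 1 can be implemented in $\operatorname{poly}(n,d,q,\log(1/\delta))$ operations so that parts (1) and (2) of Theorem 3 hold.*

*Proof.* There are $M=N(G+\Lambda)$ releases, with $N\le n$. The only step needing discussion is the minimization of $F$.

Note that $G^{m+1}=n^{O(1)}$. On a typical prefix, the proof of Claim 8 places the secret solution within distance $n^{O(1)}$ of the anchor in $\|\cdot\|_H$. On a ball of twice that radius, every $|a_r(u)|$ is $n^{O(1)}$. So $F$ is $n^{O(1)}$-Lipschitz and $n^{-O(1)}$-strongly convex there, in the same norm.

The ellipsoid method therefore finds a point within distance $\sigma\delta_0$ of the minimizer in $\operatorname{poly}(d,\log(n/\delta_0))$ iterations. We run it for this many iterations on every input. Centering the release at that point changes its distribution by at most $\delta_0$ in total variation.

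By Claim 11, the transcript's distribution changes by at most $2M\delta_0\le\delta/20$. This adds at most $\delta/20$ to the failure probability and at most $(1+e^\varepsilon)\delta/20$ to the additive privacy parameter. Lemmas 13 and 18 leave room for both. ∎

## A Additional Related Work

**Private mean estimation and regression.** Shaping noise by an unpublished covariance originates with Brown et al. (2021). Brown et al. (2023) and Duchi et al. (2023) made it efficient, and Brown et al. (2024) carried it to least squares. Under distributional assumptions, Liu et al. (2022) obtain nearly optimal regression rates in exponential time. Varshney et al. (2022) use nearly linearly many samples but depend polynomially on the condition number. Anderson et al. (2025) obtain nearly optimal privacy terms for Gaussian covariates, with a total sample size quadratic in $d$.

**Private linear programming.** Kaplan et al. (2025) and Ene et al. (2025, 2026) privatize rescaled Perceptron methods. The last of these solves general programs while violating $\widetilde O(d^2/\varepsilon)$ constraints. Our guarantee has a tolerance $\gamma$, and it does not improve on that result when $\log(B/\gamma)$ is of order $d$.

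**Optimization tools.** Perturbing a regularized minimizer is due to Chaudhuri et al. (2011). Repeatedly recentering the regularizer at a private estimate is the localization method of Feldman et al. (2020), which Asi et al. (2021) adapted to $\ell_1$ geometry. Those regularizers are public. Ours is made of private rows, so it must have bounded slope, and this is the reason for the recursive schedule. Lipschitz extension of convex losses appears in Bassily et al. (2014). Step 2(d) is the leverage sketch of Spielman and Srivastava (2008). Increasing the weights of unresolved rows is in the spirit of Clarkson (1995) and Cohen et al. (2019).

## B Preliminaries

Two distributions are *$(\varepsilon,\delta)$-indistinguishable* if they satisfy the inequality of Definition 1 in both directions. For positive definite $H,H'$, let
$$d_{\rm PD}(H,H')=\max\big\{\|H^{-1/2}H'H^{-1/2}-I\|_{\rm tr},\ \|H'^{-1/2}HH'^{-1/2}-I\|_{\rm tr}\big\}.$$

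**Fact 20.** *There is an absolute constant $c>0$ such that the following holds for $\varepsilon_0\in(0,1)$ and $\delta_0\in(0,1/10]$. If*
$$d_{\rm PD}(H,H')\le\frac{c\,\varepsilon_0}{\ln(1/\delta_0)}\qquad\text{and}\qquad\|\beta-\beta'\|_H\le\frac{c\,\sigma\varepsilon_0}{\sqrt{\ln(1/\delta_0)}},$$
*then $\mathcal N(\beta,\sigma^2H^{-1})$ and $\mathcal N(\beta',\sigma^2H'^{-1})$ are $(\varepsilon_0,\delta_0)$-indistinguishable.*

This combines the Gaussian mechanism with the covariance comparison stated in Section 4 of Brown et al. (2024).

**Fact 21 (Advanced composition; Dwork et al., 2010).** *Suppose two processes each make $M$ releases. Suppose that, given any common prefix, their next releases are $(\varepsilon_0,\delta_0)$-indistinguishable, with $\varepsilon_0\le1$. Then for every $\delta'\in(0,1)$, their transcripts are*
$$\big(\varepsilon_0\sqrt{2M\ln(1/\delta')}+2M\varepsilon_0^2,\ \ M\delta_0+\delta'\big)\text{-indistinguishable}.$$

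## C Lower Bound

The following is a standard group-privacy argument.

**Theorem 22.** *Let $\varepsilon\in(0,1)$, $\delta\le\varepsilon/40$ and $n\ge d\lceil1/\varepsilon\rceil$. Suppose an $(\varepsilon,\delta)$-private algorithm satisfies Theorem 3(2) for hinge losses, with $R=\sqrt d$, $B=1+\sqrt d$ and $\gamma=1/2$. Then $k\ge d/(30\varepsilon)$.*

*Proof.* Let $g=\lceil1/\varepsilon\rceil$, and draw $\omega$ uniformly from $\{\pm1\}^d$. Form a dataset with $g$ copies of $(1-\omega_j\beta_j)_+$ for each $j$, padded with zero losses. The optimum is $0$, attained at $\beta=\omega$.

Let $X$ count the coordinates with $\omega_j\hat\beta_j\le0$. Flipping $\omega_j$ changes $g$ observations, and $g\varepsilon\le2$. Group privacy gives
$$\Pr[\omega_j\hat\beta_j\le0]\ge\frac{1-ge^2\delta}{1+e^2}\ge\frac1{17},$$
so $\mathbb EX\ge d/17$.

Each counted coordinate produces $g$ losses of size at least $1$. If the guarantee holds, all of them must be trimmed, so $X\le k/g$. Hence $d/17\le k/g+\delta d\le k/g+d/40$, which gives $k\ge gd/30\ge d/(30\varepsilon)$. ∎
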